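\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[title]{appendix}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\VFM}{V_{\mathrm{FM}}}

\begin{document}
\title{Efficiency Bounds for Predictive Quantile Regressions\\ with an Endogenous Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine how powerful a test of predictability at one quantile can be when the predictor is local to unity and endogenous, and the other quantiles may be locally predictable. For i.i.d.\ innovations with a positive, continuous density and finite Fisher information, we derive the maximin power envelope when the local-to-unity parameter $c$ is known or lies in a compact set. The factor $\tau(1-\tau)$ of quantile regression is replaced by the diagonal of a Green's function. Tests that remain valid under strong mixing come arbitrarily close to each point of the envelope. The fully modified (FM) estimator of Maynard, Shimotsu and Kuriyama attains the variance bound only if the return and predictor innovations are independent. Under endogeneity it is therefore not optimal, even with Laplace errors. For Gaussian innovations with correlation $\delta$, the bound is explicit and of order $\sqrt{1-\delta^2}$, while the FM variance stays away from zero. In that design, with $\delta\neq0$ and $c$ unknown, the large-sample version of their switching-FM test is strictly dominated at every local alternative.
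\end{abstract}

\section{Introduction}

In this paper, we find the limit to the power of predictive quantile tests with a nearly integrated regressor. Innovations to valuation ratios are strongly correlated with stock returns. In mean regression this correlation distorts the usual $t$-test (Cavanagh, Elliott and Stock, 1995), but it also carries information. If the autoregressive root were known, the correction of Campbell and Yogo (2006) would multiply the variance of the slope estimator by $1-\delta^2$, where $\delta$ is the innovation correlation. Jansson and Moreira (2006), Elliott, M\"uller and Watson (2015) and Werker and Zhou (2022) study optimal tests when the root is unknown.

Maynard, Shimotsu and Kuriyama (2024), henceforth MSK, carry this correction over to quantile regression. Their FM estimator removes from the quantile score its linear projection on the predictor's innovation. Their switching-FM test combines it with a Bonferroni interval for the local-to-unity parameter $c$. They remark that, for known $c$, the FM test would be optimal under Laplace errors. They also let the slope vary locally with the quantile, and they find that the dividend price ratio predicts the right shoulder of returns but not the median. A test for one quantile should thus keep its level when other quantiles are predictable. We ask how much power such a test can have.

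We obtain three sets of results. First, for i.i.d.\ innovations with a regular density, we derive the power envelope. It is governed by the variance constant
\[
V=G(\tau)/f_\tau^2 ,
\]
where $f_\tau$ is the error density at its $\tau$-quantile and $G$ is the diagonal of the Green's function of $-d^2/du^2+\mathcal I(u)$ on $(0,1)$. Here $\mathcal I(u)$ is the Fisher information that the predictor's innovation carries about the rank $u$ of the return. Under independence $G(\tau)=\tau(1-\tau)$.

Second, the bound is sharp. We add to the FM correction a finite number of nonlinear controls, built from quantile regressions at other levels. The resulting $t$-statistic is asymptotically standard normal at the true $c$. This holds under strong mixing, with slopes that differ across quantiles by order $T^{\kappa-1}$ for any $\kappa<1/2$. For i.i.d.\ innovations, suitable controls bring its variance constant arbitrarily close to $V$. The FM estimator itself attains $V$ only under independence, whatever the marginal law of the error.

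Third, we measure the loss for Gaussian innovations. As $|\delta|\to1$, the bound $V$ vanishes like $\sqrt{1-\delta^2}$. A quantile can therefore never gain as much from endogeneity as the mean does, but the FM variance does not vanish at all, and its ratio to the bound is unbounded. At the correlation that MSK estimate for the dividend price ratio, this ratio is $2.16$ at the median. The loss persists when $c$ is unknown. For $\delta\ne0$, the large-sample switching-FM test is dominated by a test with the same null rejection probability at every $c$.

The closest power envelope is that of Werker and Zhou (2022). Their model has one slope and errors independent of the lagged predictor, so its null hypothesis is that no quantile is predictable. Our treatment of the unknown density follows theirs and Jansson's (2008). Lee (2016), Fan and Lee (2019) and Cai, Chen and Liao (2023) propose other predictive quantile tests, and Xiao (2009) studies FM estimation of quantile cointegration. We know of no power envelope for the present problem. For independent observations, Newey and Powell (1990) give the efficiency bound at one quantile, and Chen, Lin, Wang and Ying (2017) treat linear restrictions at many quantiles. Their models contain no variable like the predictor's innovation. In their setting, nothing can be gained from other quantiles when the conditional density does not vary with the regressors.

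Two of our tools come from other fields. Sturm--Liouville equations describe efficient scores in copula models (Bickel, Klaassen, Ritov and Wellner, 1993; Klaassen and Wellner, 1997). In particular, Segers, van den Akker and Werker (2008) show that, with a known copula, the empirical margins are efficient only under independence. Proposition~\ref{p:V}(b) is a counterpart of that result. Our copula is unknown, and its stability over time takes the place of knowing it. The use of auxiliary moments to reduce variance is also familiar; see Hansen (1995) and Qian and Schmidt (1999).

Section 2 derives the bound and Section 3 attains it. Section 4 treats the Gaussian design, Section 5 gives numerical values, and Section 6 concludes. Proofs, auxiliary results and a table are in the appendices.

We write $I\{\cdot\}$ for an indicator, $\Rightarrow$ for weak convergence, and $C_c^\infty$ for smooth functions with compact support. $J_c$ is the Ornstein--Uhlenbeck limit of $T^{-1/2}x_{[T\cdot]}$. A superscript $\mu$ denotes demeaning over time, $S:=\int_0^1(J_c^\mu)^2$ and $S_T:=T^{-2}\sum_t(x_{t-1}^\mu)^2$. The variable $Z$ is standard normal and independent of $J_c$. Limits are as $T\to\infty$ unless we say otherwise.

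\section{Bounds for Predictive Quantile Regression}

\subsection{Model and Assumptions}

We observe $(y_t,x_t)$, $1\le t\le T$, from a local version of the random-coefficient model of Koenker and Xiao (2006), which is equation (2) of MSK:
\begin{equation}\label{model}
y_t=e_t+T^{-1}b(e_t)x_{t-1},\qquad x_t=(1+c/T)x_{t-1}+v_t,\qquad x_0=0 .
\end{equation}
The intercept is part of $e_t$. The function $b$ lies in the class $\mathcal B$ of bounded functions with a bounded, continuous derivative. Let $F$, $f$ and $q_u$ be the distribution function, density and $u$-quantile of $e_t$. Fix $\tau\in(0,1)$ and put
\[
q:=q_\tau,\qquad f_\tau:=f(q),\qquad \psi:=\tau-I\{e<q\},\qquad \beta:=b(q).
\]
When $e_t$ is independent of the past of the predictor, the conditional $\tau$-quantile of $y_t$ is $q+\gamma_1(\tau)x_{t-1}$ with $\gamma_1(\tau)=\beta/T$.\footnote{To make this exact, replace $b(e_t)$ by $b(q)$ on dates with $|x_{t-1}|\sup|b'|>T/2$. The probability that such a date occurs tends to zero, and we ignore it from now on.} The null hypothesis is $\beta=0$. It leaves the slopes at other quantiles free.

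\begin{assumption}\label{a:dens}
$(e_t,v_t)$ has a positive, continuous density $p$ on $\R^2$, the weak first derivatives of $\sqrt p$ are square integrable, and $Ev_t=0$.
\end{assumption}

\begin{assumption}\label{a:iid}
$(e_t,v_t)$ is i.i.d., $Ev_t^2=1$, and $v_t$ has a finite moment of some order above two.
\end{assumption}

Assumption~\ref{a:dens} asks for finite Fisher information for location. It covers the bivariate normal and Student laws in MSK's simulations. The unit variance is a choice of units. We allow serial dependence in Section 3.

\subsection{The Variance Bound}

Define, for almost every $u\in(0,1)$,
\[
\mathcal I(u):=\var\big(\partial_e\log p(e,v)\mid e=q_u\big)/f(q_u)^2 .
\]
This is the Fisher information about $u$ in the law of $v$ given $F(e)=u$. Let $\mathcal H$ be the Hilbert space of absolutely continuous $h$ on $[0,1]$ with $h(0)=h(1)=0$ and
\[
\mathcal Q(h):=\int_0^1\big[h'(u)^2+\mathcal I(u)h(u)^2\big]\,du<\infty .
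\]
Our variance constant is
\begin{equation}\label{V}
V:=G(\tau)/f_\tau^2,\qquad G(\tau):=\max\{h(\tau)^2:h\in\mathcal H,\ \mathcal Q(h)=1\}.
\end{equation}
Thus $G$ is the diagonal of the Green's function of $-d^2/du^2+\mathcal I$ with zero boundary values.

The constant has a second description, which leads to an estimator. Let $\mathcal G$ be the class of bounded functions with two bounded, continuous derivatives. A \emph{control} is either $v$ itself or a function
\begin{equation}\label{control}
I\{e<q_u\}\big[g(v)-\bar g\big],\qquad g\in\mathcal G,\quad u\in(0,1],
\end{equation}
where $\bar g:=E[g(v)\mid e=q_u]$ for $u<1$. For $u=1$ we set $q_u=\infty$ and $\bar g=0$, so that the control is just $g(v)$. We call $v$ and the functions $g(v)$ \emph{simple} controls. Centering at $\bar g$ makes \eqref{control} insensitive to an error in $q_u$.

The FM estimator uses the single control $v$. With $\delta_\tau:=\operatorname{corr}(\psi,v)$, define
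\[
\VFM:=\tau(1-\tau)(1-\delta_\tau^2)/f_\tau^2,\qquad V^\circ:=E[\var(\psi\mid v)]/f_\tau^2 .
\]
For i.i.d.\ data the FM estimator has the limit $\sqrt{\VFM/S}\,Z$ (MSK, Proposition 3).

\begin{proposition}\label{p:V}
Let Assumptions \ref{a:dens} and \ref{a:iid} hold.

(a) The infimum of $\var(\psi/f_\tau-\pi'm)$, over finite vectors $m$ of controls and over coefficients $\pi$, equals $V$. With simple controls only, it equals $V^\circ$.

(b) $0<V\le V^\circ\le\VFM$. We have $V=\VFM$ if and only if $e$ and $v$ are independent, and $V^\circ<\VFM$ whenever $\delta_\tau\neq0$.
\end{proposition}

\subsection{The Power Envelope}

Let $L_0^2$ be the space of mean-zero, square-integrable functions under $p$. Let $\mathcal M\subset L_0^2$ be the closed span of the centered controls, and let $\ell:=-\partial_v\log p$. Define
\[
\chi:=\psi/f_\tau-\operatorname{proj}_{\mathcal M}(\psi/f_\tau),\qquad n:=\operatorname{proj}_{\mathcal M}\ell-v,\qquad \rho:=-E[\chi\ell],\qquad \nu:=En^2 .
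\]
Proposition~\ref{p:V} gives $E\chi^2=V$. Since $E[v\ell]=1$, the functions $v$, $n$ and $\chi$ are mutually orthogonal. Consider the experiment with parameter $(\beta,c)$ in which one observes $J_c$ and two variables that, given $J_c$, are independent with
\begin{equation}\label{limit}
Y\sim N(\beta-\rho c,\ V/S),\qquad R\sim N(c\sqrt\nu,\ 1/S).
\end{equation}
The variable $R$ holds the extra information about $c$ that non-normality supplies. Fix $\alpha\in(0,1)$ and a compact set $C$ of admitted values of $c$; a singleton means that $c$ is known. The envelope in \eqref{limit} is
\[
\Pi(\beta,c):=\sup\Big\{E_{\beta,c}\,\varphi:\ \varphi\text{ is a test with }\sup_{c'\in C}E_{0,c'}\,\varphi\le\alpha\Big\}.
\]

To express that $p$ is unknown, let $\mathcal K$ be the set of bounded smooth $k$ on $\R^2$ with bounded gradient and $Ek=E[kv]=0$. We write $E_{b,c,k}$ for expectation under \eqref{model} when the innovations are i.i.d.\ with density $p(1+T^{-1/2}k)$.

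\begin{proposition}\label{p:lower}
Let Assumptions \ref{a:dens} and \ref{a:iid} hold. Let $\varphi_T$ be any tests such that $\limsup E_{b,c,k}\,\varphi_T\le\alpha$ for each $b\in C_c^\infty(\R\setminus\{q\})$, $c\in C$ and $k\in\mathcal K$. Then, for every $b\in\mathcal B$ and $c\in C$,
\[
\inf_{k\in\mathcal K}\ \liminf_{T\to\infty}E_{b,c,k}\,\varphi_T\le\Pi(b(q),c).
\]
\end{proposition}

The level is required only along sequences for which $\gamma_1(\tau)=0$ exactly when $T$ is large. The infimum over $k$ takes the place of invariance to the intercept. It can be dropped if the test has a limiting power that is free of $k$.

\begin{corollary}\label{c:est}
Let Assumptions \ref{a:dens} and \ref{a:iid} hold and fix $c$. Suppose that, for a constant $W>0$, an estimator $\tilde\gamma$ satisfies $(T^{-1/2}x_{[T\cdot]},\,T\tilde\gamma-b(q))\Rightarrow(J_c,\sqrt{W/S}\,Z)$ under $(b,c,k)$ for all $b\in\mathcal B$ and $k\in\mathcal K$. Then $W\ge V$.
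\end{corollary}

\section{Inference}

\subsection{An Augmented FM Estimator}

Choose a vector $m$ consisting of $v$ and $K\ge0$ controls \eqref{control}, with levels $u_j$ and functions $g_j$. Write $m_t=m(e_t,v_t)$ and $z_t=(1,x_t)'$. In this subsection the equation for $x_t$ is as in \eqref{model}, but we weaken the rest of the model.

\begin{assumption}\label{a:mix}
$(e_t,v_t)$ is stationary and strong mixing of size $-a_1a_2/(a_1-a_2)$, with $a_1>a_2>2$ and $E|v_t|^{a_1}<\infty$. The long-run variance of $v_t$ is positive, and $e_t$ is independent of $\{v_s:s<t\}$.
\end{assumption}

\begin{assumption}\label{a:vary}
For $u=\tau$ and for each $u=u_j<1$, there is a nonrandom $\gamma(u)=(\gamma_0(u),\gamma_1(u))'$, possibly depending on $T$, such that
\[
y_t-z_{t-1}'\gamma(u)=(e_t-q_u)(1+\eta_{tu}),\qquad \max_{t\le T}|\eta_{tu}|=o_p(1).
\]
\end{assumption}

Assumption~\ref{a:mix} is of the kind used by MSK, stated jointly for all quantiles. It allows serially correlated quantile scores, and it is implied by Assumption~\ref{a:iid}. Assumption~\ref{a:vary} holds at all levels if $y_t=e_t+[\gamma_1+T^{\kappa-1}b(e_t)]x_{t-1}$ with $b$ Lipschitz and $\kappa<1/2$. With simple controls it restricts only the level $\tau$. It then also covers the model in Section 4 of MSK, with $|x_{t-1}+\zeta|$ multiplying $b(e_t)$, when $b(q)=0$.

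Let $\widehat\gamma(u)$ be the ordinary quantile regression estimator. For a trial value $\tilde c$, put $\tilde v_t=x_t-(1+\tilde c/T)x_{t-1}$. Let $\widehat m_t(\tilde c)$ have the entries $\tilde v_t$ and
\[
I\{y_t<z_{t-1}'\widehat\gamma(u_j)\}\big[g_j(\tilde v_t)-\widehat{\bar g}_j\big],
\]
or $g_j(\tilde v_t)$ if $u_j=1$. Let $\Omega$ be the long-run covariance matrix of $(\psi_t/f_\tau,m_t')'$, with blocks indexed by $0$ and $m$, and define
\[
\pi:=\Omega_{mm}^{-1}\Omega_{m0},\qquad W:=\Omega_{00}-\Omega_{0m}\pi,\qquad
\Lambda:=\sum_{i\ge1}\cov(v_0,m_i),\qquad d:=E[\partial_vm].
\]
Hats denote consistent estimators, such as those in Lemma~\ref{l:cons}. The augmented FM estimator is
\begin{equation}\label{aug}
\widehat\gamma_1^*(\tau,\tilde c):=\widehat\gamma_1(\tau)-T^{-1}\widehat\pi'\widehat M(\tilde c),\qquad
\widehat M(\tilde c):=S_T^{-1}\Big[T^{-1}\sum_{t=1}^Tx_{t-1}^\mu\widehat m_t(\tilde c)-\widehat\Lambda\Big].
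\end{equation}
For $K=0$ this is the estimator of MSK.

\begin{proposition}\label{p:aug}
Let Assumptions \ref{a:dens}, \ref{a:mix} and \ref{a:vary} hold, and let $\Omega$ be nonsingular. Then, jointly with the predictor and uniformly for $\tilde c$ in bounded sets,
\[
T\big(\widehat\gamma_1^*(\tau,\tilde c)-\gamma_1(\tau)\big)\Rightarrow\sqrt{W/S}\,Z+\pi'd\,(\tilde c-c).
\]
Under Assumptions \ref{a:dens} and \ref{a:iid}, the same limit holds under every $(b,c,k)$, with $\gamma_1(\tau)$ replaced by $b(q)/T$.
\end{proposition}

Hence $t^*(\tilde c):=T\widehat\gamma_1^*(\tau,\tilde c)(S_T/\widehat W)^{1/2}$ is asymptotically standard normal under the null at $\tilde c=c$. It can replace the FM statistic in the Bonferroni construction. Adding controls never increases $W$. For i.i.d.\ data, Proposition~\ref{p:V} shows that $W$ can be brought arbitrarily close to $V$, so Corollary~\ref{c:est} is sharp.

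This settles the remark of MSK on Laplace errors. Let $e$ be Laplace and $v$ standard normal, joined by a normal copula with parameter $\delta\neq0$. The derivative of $\Phi^{-1}\circ F$ is bounded, so Assumption~\ref{a:dens} holds. Take a common slope $\beta/T>0$ and a known $c$. The one-sided test based on $t^*(c)$ has limiting power $E\,\Phi(\beta\sqrt{S/W}-z_{1-\alpha})$. The FM test has the same power function with $\VFM$ in place of $W$, and suitable simple controls give $W<\VFM$.

\subsection{Attaining the Envelope}

\begin{proposition}\label{p:sharp}
Let $p$ be a density for which Assumptions \ref{a:dens} and \ref{a:iid} hold. Fix $c_1\in C$, $\beta_1\neq0$ and $\epsilon>0$. There are finitely many controls and randomized tests $\varphi_T$ with the following properties.

(a) $\limsup E\varphi_T\le\alpha$ for every process that satisfies Assumptions \ref{a:dens}, \ref{a:mix} and \ref{a:vary} with $c\in C$ and $\gamma_1(\tau)=0$, whatever its density. The same holds under every $(b,c,k)$ with $b(q)=0$ and $c\in C$.

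(b) $\liminf E_{b,c_1,k}\,\varphi_T\ge\Pi(\beta_1,c_1)-\epsilon$ for every $k\in\mathcal K$ and every $b\in\mathcal B$ with $b(q)=\beta_1$.
\end{proposition}

Like any point-optimal test, $\varphi_T$ is tuned to an alternative, here $(p,\beta_1,c_1)$. Its level does not depend on that choice being right. In particular, protection against serial dependence does not lower the envelope at i.i.d.\ designs.

\section{Power of the Switching-FM Test with Gaussian Innovations}

We now take the main simulation design of MSK: i.i.d.\ normal innovations with zero means, unit variances and correlation $\delta\in(-1,1)$. Put
\[
\lambda:=\frac1{1-\delta^2},\qquad M(s):=\frac{1}{\sqrt{1-s^2}}\exp\Big(\frac{q^2s}{1+s}\Big).
\]

\begin{proposition}\label{p:gauss}
In the Gaussian design the following hold.

(a) $\rho=\delta$ and $\nu=0$, and $\pi'd=\delta$ for every choice of linearly independent controls. Moreover,
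\[
V=\int_0^1s^{\lambda-1}M(s)\,ds,\qquad V^\circ=\int_{\delta^2}^1M(s)\,ds,\qquad \VFM=\int_0^1M(s)\,ds-\delta^2 .
\]

(b) For fixed $\tau$, as $|\delta|\to1$, $V\sim\sqrt{1-\delta^2}/(2f_\tau)$, while $\VFM$ has a positive limit.

(c) $V^\circ<1.3\,V$ for all $\tau$ and $\delta$.
\end{proposition}

By part (c), simple controls get within 30 percent of the bound, and they require no model for the other quantiles beyond Assumption~\ref{a:vary} at $\tau$. The series \eqref{series} below also shows that $V>(1-\delta^2)\tau(1-\tau)/f_\tau^2$ for $\delta\ne0$. The right side is the constant one would expect from adding $v_t$ as a regressor. Corollary~\ref{c:est} shows that it is out of reach once other quantiles may be predictable.

We turn to unknown $c$. Let $\mathcal E(W)$ be the experiment in which one observes $J_c$ and $Y\sim N(\beta-\delta c,W/S)$ given $J_c$. By Propositions \ref{p:aug} and \ref{p:gauss}, this is the limit of the predictor and $T\widehat\gamma_1^*(\tau,0)$. The switching-FM test is built from a unit root statistic, FM statistics and a standard $t$-statistic. Each converges to a function of the observations in $\mathcal E(\VFM)$, so the large-sample version of that test is a test in $\mathcal E(\VFM)$.

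\begin{proposition}\label{p:dom}
Consider the Gaussian design.

(a) Let $\delta\neq0$ and $V\le W<\VFM$. Let $\varphi$ be a test in $\mathcal E(\VFM)$ that is not almost surely a function of $J_c$ alone. There is a test in $\mathcal E(W)$ that has, for every real $c$, the same rejection probability at $\beta=0$, a strictly larger one at each $\beta>0$, and a strictly smaller one at each $\beta<0$.

(b) Fix $c$ and $\epsilon>0$. Fix also a critical value and a first-stage interval for $c$, computed from the predictor alone, with endpoints that are $O_p(1)$. There are $\tau$, $\delta$, a common slope $\beta/T>0$ and simple controls with two properties. Every test in $\mathcal E(\VFM)$ has rejection probabilities at $(\beta,c)$ and $(0,c)$ that differ by less than $\epsilon$. The right-tailed Bonferroni test based on $t^*$ has limit inferior of power above $1-\epsilon$.
\end{proposition}

Part (a) applies to left-tailed tests after a change of sign. Part (b) uses a tail quantile. At central quantiles, an unbounded gain with unknown $c$ is available for \emph{differences} of slopes. Since $\pi'd=\delta$ at every level, $c$ drops out of $\widehat\gamma_1^*(\tau,0)-\widehat\gamma_1^*(\tau',0)$. By \eqref{rep1} and \eqref{rep2} below, this difference is asymptotically mixed normal. Its variance constant is at most $(W_\tau^{1/2}+W_{\tau'}^{1/2})^2$, which can be made $O(\sqrt{1-\delta^2})$. In the difference of two FM estimators the corrections cancel, and the variance does not depend on $\delta$.

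\section{Numerical Illustration}

At the median, Proposition~\ref{p:gauss} reduces to
\[
V=\frac{\sqrt\pi\,\Gamma(\lambda/2)}{2\,\Gamma((\lambda+1)/2)},\qquad V^\circ=\arccos(\delta^2),\qquad \VFM=\frac\pi2-\delta^2,
\]
where $\pi$ now has its usual numerical meaning. Table~\ref{tab} evaluates these formulas. The FM estimator loses little when endogeneity is moderate. At $\delta=-0.95$, the value in most of MSK's simulations, its variance is $1.67$ times the bound. At their estimate $\delta=-0.9738$ for the dividend price ratio, the factor is $2.16$, and simple controls alone can reduce the variance by 48 percent. These figures describe the Gaussian design and are not estimates for actual returns.

\section{Conclusion}

For regular i.i.d.\ innovations and a local-to-unity predictor, we have found the power envelope for testing one quantile when others may be predictable, and we have shown that it is sharp. The FM approach reaches the variance bound only when there is no endogeneity to correct. In the Gaussian design it can miss the bound by an arbitrarily large factor.

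The results have limits. They hold for fixed $c$ and do not cover stationary predictors. We keep the number of controls fixed, and we have not studied finite samples. We give the envelope only at i.i.d.\ designs, although our tests keep their level under mixing. Finally, the gain over FM rests on the joint stationarity of $(e_t,v_t)$. A researcher who will assume only the weak convergence of the partial sums of $(\psi_t,v_t)$ faces the different problem studied by M\"uller (2011).

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Ali, A., J.~Z. Kolter and R.~J. Tibshirani (2019). A continuous-time view of early stopping for least squares regression. \emph{Proceedings of AISTATS}.

Bickel, P.~J., C.~A.~J. Klaassen, Y. Ritov and J.~A. Wellner (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

Cai, Z., H. Chen and X. Liao (2023). A new robust inference for predictive quantile regression. \emph{Journal of Econometrics} 234.

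Campbell, J.~Y. and M. Yogo (2006). Efficient tests of stock return predictability. \emph{Journal of Financial Economics} 81.

Cavanagh, C.~L., G. Elliott and J.~H. Stock (1995). Inference in models with nearly integrated regressors. \emph{Econometric Theory} 11.

Chen, K., Y. Lin, Z. Wang and Z. Ying (2017). Nearly semiparametric efficient estimation of quantile regression. arXiv:1705.09599.

Elliott, G., U.~K. M\"uller and M.~W. Watson (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \emph{Econometrica} 83.

Fan, R. and J.~H. Lee (2019). Predictive quantile regressions under persistence and conditional heteroskedasticity. \emph{Journal of Econometrics} 213.

Hansen, B.~E. (1992). Convergence to stochastic integrals for dependent heterogeneous processes. \emph{Econometric Theory} 8.

Hansen, B.~E. (1995). Rethinking the univariate approach to unit root testing: using covariates to increase power. \emph{Econometric Theory} 11.

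Jansson, M. (2008). Semiparametric power envelopes for tests of the unit root hypothesis. \emph{Econometrica} 76.

Jansson, M. and M.~J. Moreira (2006). Optimal inference in regression models with nearly integrated regressors. \emph{Econometrica} 74.

Klaassen, C.~A.~J. and J.~A. Wellner (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. \emph{Bernoulli} 3.

Koenker, R. and Z. Xiao (2006). Quantile autoregression. \emph{Journal of the American Statistical Association} 101.

Kurtz, T.~G. and P. Protter (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Annals of Probability} 19.

Lee, J.~H. (2016). Predictive quantile regression with persistent covariates: IVX-QR approach. \emph{Journal of Econometrics} 192.

Maynard, A., K. Shimotsu and N. Kuriyama (2024). Inference in predictive quantile regressions. arXiv:2306.00296, version of May 2024.

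M\"uller, U.~K. (2011). Efficient tests under a weak convergence assumption. \emph{Econometrica} 79.

Newey, W.~K. and J.~L. Powell (1990). Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. \emph{Econometric Theory} 6.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7.

Qian, H. and P. Schmidt (1999). Improved instrumental variables and generalized method of moments estimators. \emph{Journal of Econometrics} 91.

Segers, J., R. van den Akker and B.~J.~M. Werker (2008). Improving upon the marginal empirical distribution functions when the copula is known. CentER Discussion Paper 2008-40.

van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Werker, B.~J.~M. and B. Zhou (2022). Semiparametric testing with highly persistent predictors. \emph{Journal of Econometrics} 227.

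Xiao, Z. (2009). Quantile cointegrating regression. \emph{Journal of Econometrics} 150.
\par}

\begin{appendices}

\section{Proofs}

The lemmas are in Appendix B. They use the score operator
\[
Ab:=-b'(e)-b(e)\,\partial_e\log p(e,v),
\]
the space $\mathcal T$ of all $Ab$ for which $h:=(bf)\circ F^{-1}$ lies in $\mathcal H$, and the subspace $\mathcal T_0:=\{s\in\mathcal T:E[\psi s]=0\}$. Integration by parts in $v$ gives
\begin{equation}\label{parts}
E[v\ell]=1,\qquad E[\psi\ell]=0,\qquad E[m\ell]=d .
\end{equation}

\subsection{Proof of Proposition \ref{p:V}}

The infimum in (a) is $E\chi^2$. By Lemma~\ref{l:tan}(c), $\chi$ is the projection of $\psi/f_\tau$ on $\mathcal T$. Lemma~\ref{l:tan}(a) then gives
\[
E\chi^2=\sup_{s\in\mathcal T}\frac{(E[\psi s])^2}{f_\tau^2\,Es^2}=\sup_{h\in\mathcal H}\frac{h(\tau)^2}{f_\tau^2\,\mathcal Q(h)}=V>0 .
\]
Simple controls span a dense subspace of the square-integrable functions of $v$, which gives $V^\circ$. The inequalities in (b) follow by inclusion.

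If $V^\circ=\VFM$, then $E[\psi\mid v]$ is a multiple of $v$. It is bounded and $v$ is not, so it is zero and $\delta_\tau=0$. If $V=\VFM$, it follows that $V=\tau(1-\tau)/f_\tau^2$, and so $\psi\in\mathcal T$. Write $\psi=Ab$. By \eqref{cond}, the corresponding $h$ is $h(u)=-E[\psi I\{e<q_u\}]=\min(u,\tau)-u\tau>0$, and $h^2\mathcal I=\var(\psi\mid e)=0$. Hence $\mathcal I=0$ almost everywhere. Then $p(e,v)/f(e)$ does not depend on $e$, which is independence. Conversely, independence gives $\mathcal I=0$ and $G(\tau)=\tau(1-\tau)$. \qed

\subsection{Proof of Proposition \ref{p:lower}}

Fix $b_1\in\mathcal B$ and $c_1\in C$. Put $\beta_1=b_1(q)$ and $s_1=Ab_1+c_1\ell$, and let $\pi_*$ be the infimum in the statement.

\emph{Step 1: passage to the limit.} Choose a countable set of parameters whose pairs $(Ab+c\ell,k)$ are dense among those of the null parameters in the statement. Add the parameters $(b_1,c_1,k)$ for a countable dense set of $k$. Along a subsequence, all the rejection probabilities converge. By Lemma~\ref{l:laq} the experiments converge to a dominated experiment. A pointwise limit of power functions is then a power function in the limit experiment (van der Vaart, 1998, Theorem 15.1). So one test $\varphi$ has these limits as its values of $\mathbb E[\varphi L(s,k)]$. The map $(s,k)\mapsto L(s,k)$ is continuous in $L^1$, and $\mathcal K$ is dense in $\{k\in L_0^2:k\perp v\}$. With Lemma~\ref{l:tan}(b), we obtain for all such $k$
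\begin{equation}\label{lim}
\mathbb E[\varphi L(s_1,k)]\ge\pi_*,\qquad \mathbb E[\varphi L(c\ell+w,k)]\le\alpha\quad(c\in C,\ w\in\mathcal T_0).
\end{equation}

\emph{Step 2: a least favorable family.} We have $L_0^2=\mathcal M\oplus\operatorname{span}(\chi)\oplus\mathcal T_0$ and $E[\chi Ab]=b(q)$. Hence, for one fixed $w_1\in\mathcal T_0$, we have $s_1=s(\beta_1,c_1)$, where
\[
s(\beta,c):=c(v+n)+(\beta-\rho c)\chi/V+w_1 .
\]
The function $s(0,c)-c\ell$ is orthogonal to $\mathcal M$ and to $\chi$, so it lies in $\mathcal T_0$. Thus $s(0,c)$ is a null score in \eqref{lim}. Take $k=\mu_1\chi/V+\mu_2n/\sqrt\nu$ with $\mu\in\R^2$. If $\nu=0$, omit all terms involving $n$; the variable $R$ is then pure noise.

In this family, $w_1$ contributes to $L$ a factor that is free of $(\beta,c,\mu)$. So $X$ and
\[
Y=\frac{\int X^\mu dB_\chi}{S},\qquad R=\frac{\int X^\mu dB_n}{S\sqrt\nu},\qquad \bar Y=B_\chi(1),\qquad \bar R=\frac{B_n(1)}{\sqrt\nu}
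\]
are sufficient, and we may take $\varphi$ to be a function of them. By Lemma~\ref{l:laq}, $X$ has the law of $J_c$. Given $X$, the four variables are independent and normal, and $(Y,R)$ is as in \eqref{limit}. The pair $(\bar Y,\bar R)$ has variances $(V,1)$ and mean $\mu+(\beta-\rho c,\ c\sqrt\nu)\int X$.

\emph{Step 3: removal of $\mu$.} This is the Hunt--Stein argument. Draw $\mu$ uniformly from $[-a,a]^2$. The shift $(\bar Y,\bar R)-\mu$ is tight over $(\beta,c)\in\{0,\beta_1\}\times C$. So, as $a\to\infty$, the joint law of the sufficient statistics approaches in total variation the law under which $(\bar Y,\bar R)$ is uniform on $[-a,a]^2$ and independent of $(X,Y,R)$. The approach is uniform over these $(\beta,c)$. The average of $\varphi$ over $(\bar Y,\bar R)\in[-a,a]^2$ is therefore a test in \eqref{limit} with size at most $\alpha+o(1)$ and power at least $\pi_*-o(1)$. Scaling it to level $\alpha$ gives $\pi_*\le\Pi(\beta_1,c_1)$. \qed

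\subsection{Proof of Corollary \ref{c:est}}

Take $C=\{c\}$ and write $\Pi(\beta)$ for the envelope. It is the power of the Neyman--Pearson test, whose log likelihood ratio is $\beta S(Y+\rho c)/V-\beta^2S/(2V)$. This statistic has a continuous law. Also $\Pi(\beta)<1$, and $\Pi(\beta)\to1$ as $\beta\to\infty$. Form the same test from $(T\tilde\gamma,S_T)$, with $W$ in place of $V$. It has asymptotic level $\alpha$ and limiting power $\Pi(\beta\sqrt{V/W})$ for every $k$. Proposition~\ref{p:lower} gives $\Pi(\beta\sqrt{V/W})\le\Pi(\beta)$ for all $\beta>0$. If $W<V$, iteration yields $1\le\Pi(\beta)$, a contradiction. \qed

\subsection{Proof of Proposition \ref{p:aug}}

Under Assumption~\ref{a:mix}, Theorem 4.4 of Hansen (1992) gives, jointly with $T^{-1/2}x_{[T\cdot]}\Rightarrow J_c$,
\begin{equation}\label{hansen}
T^{-1}\sum_tx_{t-1}^\mu\binom{\psi_t/f_\tau}{m_t}\Rightarrow\int J_c^\mu\,dB+\binom{0}{\Lambda}.
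\end{equation}
Here $B$ is a Brownian motion with covariance $\Omega$, and its $v$-component drives $J_c$. The zero appears because $e_t$ is independent of past $v$. Centering $m_t$ has no effect, since $\sum_t x_{t-1}^\mu=0$. Lemma~\ref{l:lin}(b) gives
\begin{equation}\label{rep1}
T(\widehat\gamma_1(\tau)-\gamma_1(\tau))=S_T^{-1}T^{-1}\sum_tx_{t-1}^\mu\psi_t/f_\tau+o_p(1).
\end{equation}
We claim that, uniformly for bounded $\tilde c$,
\begin{equation}\label{rep2}
\widehat M(\tilde c)=S_T^{-1}\Big[T^{-1}\sum_tx_{t-1}^\mu m_t-\Lambda\Big]+(c-\tilde c)\,d+o_p(1).
\end{equation}
Since $\tilde v_t=v_t+(c-\tilde c)x_{t-1}/T$, this is immediate for the first entry. For entry $j$, let $\widehat I_t$ be the fitted indicator and $I_t=I\{e_t<q_{u_j}\}$. Both equal one if $u_j=1$. Lemma~\ref{l:lin} with $g=g_j-\bar g_j$ gives
\[
T^{-1}\sum_tx_{t-1}^\mu(\widehat I_t-I_t)[g_j(v_t)-\bar g_j]=o_p(1).
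\]
With $g=1$ it gives $T^{-1}\sum_t x_{t-1}^\mu\widehat I_t=O_p(1)$, so the error in $\widehat{\bar g}_j$ is negligible. A Taylor expansion gives
\[
T^{-1}\sum_tx_{t-1}^\mu\widehat I_t[g_j(\tilde v_t)-g_j(v_t)]=(c-\tilde c)\,T^{-2}\sum_tx_{t-1}^\mu x_{t-1}\widehat I_tg_j'(v_t)+O_p(T^{-1/2}).
\]
Now $T^{-1}\sum_t|\widehat I_t-I_t|=o_p(1)$, and $T^{-1/2}x_{[T\cdot]}$ is asymptotically equicontinuous. The ergodic theorem, applied on blocks of time, shows that the right side is $(c-\tilde c)d_jS_T+o_p(1)$. This proves \eqref{rep2}.

The Brownian motion $(1,-\pi')B$ has variance $W$. It is uncorrelated with the $v$-component of $B$, and hence independent of $J_c$. The first assertion follows from \eqref{hansen}--\eqref{rep2}.

For the second, the product law of the innovations under $p(1+T^{-1/2}k)$ is contiguous to that under $p$. So \eqref{rep1}, \eqref{rep2} and the consistency of the estimators persist. The perturbation adds a linear drift to $B$, whose $v$-component is zero because $E[kv]=0$. A linear drift does not change $\int J_c^\mu dB$. \qed

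\subsection{Proof of Proposition \ref{p:sharp}}

The likelihood ratios in \eqref{limit} are $L^1$-continuous in $c$, and so uniformly integrable over $C$. Continuous tests are $L^1$-dense among all tests. For any $\epsilon'>0$ there is thus a continuous test $\varphi(J_c,Y,R)$ with size at most $\alpha+\epsilon'$ and power at least $\Pi(\beta_1,c_1)-\epsilon'$. If $\nu=0$, take it free of $R$.

Choose controls $m$ and fixed vectors $\pi_1,\pi_2$ such that, after centering, $\tilde\chi=\psi/f_\tau-\pi_1'm$ is close to $\chi$ and $\tilde n=\pi_2'm$ is close to $n/\sqrt\nu$ in $L_0^2$. Let $\Xi_T$ consist of the linearly interpolated path $T^{-1/2}x_{[T\cdot]}$ and
\[
\widehat Y=T\widehat\gamma_1(\tau)-\pi_1'\widehat M(0),\qquad \widehat R=\pi_2'\widehat M(0).
\]
Equations \eqref{hansen}--\eqref{rep2} do not need $\Omega$ to be nonsingular. They show that, under any process in (a), $\Xi_T$ has a limit law that depends only on $(c,\Omega,d)$. This law is weakly continuous in $(c,\Omega,d)$, as one sees by writing $B$ as $\Omega^{1/2}$ times a standard Brownian motion. Let $\sigma(\Omega,d)$ be the maximum over $c\in C$ of the expectation of $\varphi$ under it. Then $\sigma$ is continuous, and
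\[
\varphi_T:=\varphi(\Xi_T)\min\{1,\ \alpha/\sigma(\widehat\Omega,\widehat d\,)\}
\]
satisfies (a).

Under $(b,c,k)$, by \eqref{parts}, the limits of $\widehat Y$ and $\widehat R$ are
\[
b(q)+cE[\tilde\chi\ell]+S^{-1}\!\int J_c^\mu dB_{\tilde\chi},\qquad cE[\tilde n\ell]+S^{-1}\!\int J_c^\mu dB_{\tilde n},
\]
where the Brownian motions have the covariances of $(v,\tilde\chi,\tilde n)$. Recall that $E[\chi\ell]=-\rho$ and $E[n\ell]=\nu$. As the approximations improve, these limits converge in law to \eqref{limit}, uniformly over $c\in C$. For good enough approximations, $\sigma\le\alpha+2\epsilon'$ at $p$. The limiting power is then at least $(\Pi(\beta_1,c_1)-2\epsilon')\,\alpha/(\alpha+2\epsilon')$, which proves (b). \qed

\subsection{Proof of Proposition \ref{p:gauss}}

(a) The constant function $1$ has score $A1=(e-\delta v)/(1-\delta^2)\in\mathcal T$, and $\ell=v-\delta A1$. So $n=0$ and $\rho=\delta E[\chi A1]=\delta$. The residual $\psi/f_\tau-\pi'm$ is uncorrelated with $v$ and has covariance one with $A1$. With \eqref{parts} this gives $\pi'd=\delta$.

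Let $H_j$ be the orthonormal Hermite polynomials, and write $b=\sum_j b_jH_j$ for $b\in C_c^\infty$. By \eqref{cond} and Gaussian integration by parts,
\[
E(Ab)^2=E[eb(e)-b'(e)]^2+\frac{\delta^2}{1-\delta^2}Eb^2=E(b')^2+\lambda Eb^2=\sum_{j\ge0}(j+\lambda)b_j^2 .
\]
The class $C_c^\infty$ is dense in the Gaussian Sobolev space with this norm, and evaluation at $q$ is continuous there. So $V=\sup_b b(q)^2/E(Ab)^2$ is the first series in
\begin{equation}\label{series}
V=\sum_{j\ge0}\frac{H_j(q)^2}{j+\lambda},\quad
V^\circ=\sum_{j\ge0}H_j(q)^2\frac{1-\delta^{2(j+1)}}{j+1},\quad
\VFM=\sum_{j\ge0}\frac{H_j(q)^2}{j+1}-\delta^2 .
\end{equation}
The other two follow from $\psi/f_\tau=\sum_j H_j(q)H_{j+1}(e)/\sqrt{j+1}$ and $E[H_j(e)\mid v]=\delta^jH_j(v)$. Mehler's formula states that $\sum_j s^jH_j(q)^2=M(s)$ for $0\le s<1$. Termwise integration gives the three integrals.

(b) As $s\to1$, $M(s)\sim e^{q^2/2}[2(1-s)]^{-1/2}$. As $\lambda\to\infty$, the integral for $V$ concentrates near $s=1$, and $\int_0^1s^{\lambda-1}(1-s)^{-1/2}ds\sim\Gamma(1/2)\lambda^{-1/2}$. This gives the equivalent for $V$. Since $M>1$ on $(0,1)$, the limit of $\VFM$ is positive.

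(c) If $\delta=0$, then $V^\circ=V$. Otherwise put $z=(j+1)(1-\delta^2)/\delta^2$. Then $\delta^{2(j+1)}=(1+z/(j+1))^{-(j+1)}\ge e^{-z}$. The ratio of the $j$th terms of $V^\circ$ and $V$ is therefore at most $(1-e^{-z})(1+1/z)$. This function tends to one at $0$ and at $\infty$. Its only stationary point solves $e^z=1+z+z^2$ and exceeds $1.79$. Its value there is $1+z/(1+z+z^2)<1.3$. The same constant appears in Ali, Kolter and Tibshirani (2019). \qed

\subsection{Proof of Proposition \ref{p:dom}}

(a) We use the conditioning device of Jansson and Moreira (2006). Write $X$ for the observed path. In $\mathcal E(W)$, let $\bar\varphi(X,Y)$ be the expectation of $\varphi(X,Y+\sqrt{(\VFM-W)/S}\,Z)$ over an independent $Z$. It has the same power function as $\varphi$. Since $\varphi$ is not a function of $X$ alone, $0<\bar\varphi<1$ with positive probability.

The density of $(X,Y)$ relative to $\beta=c=0$ has the form
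\[
w_{\beta,c}(D)\exp(\beta SY/W),\qquad D:=\Big(S,\ \int X^2,\ \int X\,dX-\delta SY/W\Big),
\]
with $w_{\beta,c}>0$. We check that $(D,Y)$ has a Lebesgue density. Write the Brownian motion as $X=X'+\xi g$, where $\xi$ is standard normal and independent of $X'$, and $g\ne0$ is a Cameron--Martin function with $g(1)=\int g=0$. The pair $(X(1),\int X)$ is a nondegenerate normal function of $X'$. Given $X'$, the integral $\int X^2$ is a nonconstant quadratic in $\xi$. So $(X(1),\int X,\int X^2,Y)$ has a density. Because $\int X\,dX=(X(1)^2-1)/2$, the map to $(D,Y)$ has a nonzero Jacobian almost everywhere.

We can therefore choose $y(D)\in[-\infty,\infty]$ such that $\varphi^*=I\{Y>y(D)\}$ satisfies $E_{0,0}[\varphi^*-\bar\varphi\mid D]=0$. The two tests then have equal rejection probabilities at every $(0,c)$. Where $y(D)$ is infinite, they agree almost surely. Elsewhere,
\[
E_{0,0}\big[(\varphi^*-\bar\varphi)e^{\beta SY/W}\mid D\big]
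=E_{0,0}\big[(\varphi^*-\bar\varphi)\big(e^{\beta SY/W}-e^{\beta Sy(D)/W}\big)\mid D\big].
\]
The last integrand is zero or has the sign of $\beta$. For $\beta\ne0$, it is almost surely nonzero where $0<\bar\varphi<1$. Multiply by $w_{\beta,c}(D)$ and integrate.

(b) Put $V_\tau=\tau(1-\tau)/f_\tau^2$, which tends to infinity as $\tau\to0$. For each $\tau$, choose $\delta$ with $V^\circ<1$ and simple controls with $W<1$. Set $b\equiv\beta=V_\tau^{1/4}$. In $\mathcal E(\VFM)$, the total variation distance between $(\beta,c)$ and $(0,c)$ is at most $\beta(V_\tau-1)^{-1/2}E\sqrt S$, which tends to zero as $\tau\to0$. By Propositions \ref{p:aug} and \ref{p:gauss}, $t^*(\tilde c)$ converges, uniformly for bounded $\tilde c$, to
\[
Z+[\beta+\delta(\tilde c-c)]\sqrt{S/W}.
\]
This is at least $Z+\beta\sqrt S/2$ when $|\tilde c-c|\le\beta/2$. The laws of $S$ and of the first-stage interval do not depend on $(\tau,\delta,\beta)$. Since $\beta\to\infty$, the claim holds for small $\tau$. \qed

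\section{Auxiliary Results}

Assumption~\ref{a:dens} implies that $\nabla p$ is integrable and that $p$ is absolutely continuous on almost every line parallel to an axis. Hence $e\mapsto p(e,\cdot)$ is continuous in $L^1$. The density $f$ is positive and absolutely continuous, it vanishes at $\pm\infty$, and $f'/f=E[\partial_e\log p\mid e]$.

The first lemma identifies the scores of quantile-varying slopes as the orthogonal complement of the controls.

\begin{lemma}\label{l:tan}
Let Assumptions \ref{a:dens} and \ref{a:iid} hold.

(a) For $Ab\in\mathcal T$, $E(Ab)^2=\mathcal Q(h)$ and $E[\psi Ab]=h(\tau)$. The space $\mathcal T$ is closed in $L_0^2$ and contains $Ab$ for all $b\in\mathcal B$.

(b) $\{Ab:b\in C_c^\infty(\R)\}$ is dense in $\mathcal T$, and $\{Ab:b\in C_c^\infty(\R\setminus\{q\})\}$ is dense in $\mathcal T_0$.

(c) $\mathcal T$ is the orthogonal complement of $\mathcal M$ in $L_0^2$.
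\end{lemma}

\begin{proof}
(a) For locally absolutely continuous $b$,
\begin{equation}\label{cond}
E[Ab\mid e=q_u]=-h'(u),\qquad \var(Ab\mid e=q_u)=h(u)^2\mathcal I(u).
\end{equation}
The two identities follow, and $\mathcal T$ is an isometric image of $\mathcal H$. If $b\in\mathcal B$, then $Ab$ is square integrable and $bf$ vanishes at $\pm\infty$.

(b) For $h\in\mathcal H$, the functions $h_i=\operatorname{sgn}(h)(|h|-1/i)_+$ converge to $h$ in $\mathcal H$ by dominated convergence. They vanish near $0$ and $1$, and also near $\tau$ if $h(\tau)=0$. The function $b=(h_i\circ F)/f$ has compact support and a square-integrable derivative. Mollifications of $b$ converge uniformly, and their derivatives converge in $L^2$. So their scores converge to $Ab$.

(c) For $b\in C_c^\infty$ we have $p\,Ab=-\partial_e(bp)$. Hence $E[Ab\mid v]=0$, and
\[
E\big[Ab\,I\{e<z\}g(v)\big]=-b(z)\int g(v)p(z,v)\,dv .
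\]
So $Ab$ is orthogonal to every control, and $\mathcal T\perp\mathcal M$ by (b).

Conversely, let $s\in L_0^2$ be orthogonal to $\mathcal M$. Put $h(u)=-E[sI\{e<q_u\}]$. This function is absolutely continuous, has a square-integrable derivative, and vanishes at $0$ and $1$. Let $b=(h\circ F)/f$ and $N(z,v)=\int_{-\infty}^zs(e,v)p(e,v)\,de$. Orthogonality to \eqref{control} at $q_u=z$ says that, for all $g\in\mathcal G$,
\[
\int g(v)N(z,v)\,dv=-\bar g\,h(F(z))=-b(z)\int g(v)p(z,v)\,dv .
\]
So $N=-bp$ almost everywhere. Differentiating in $z$ gives $s=Ab$. By \eqref{cond}, $\mathcal Q(h)=Es^2<\infty$, and so $s\in\mathcal T$.
\end{proof}

For the next lemma, let $\{B_g:g\in L_0^2\}$ be jointly Gaussian Brownian motions under a measure $\mathbb P$, linear in $g$, with $\cov(B_g(1),B_{\tilde g}(1))=E[g\tilde g]$. Put $X=B_v$. For $s,k\in L_0^2$ with $k\perp v$, define
\[
L(s,k):=\exp\Big\{\int X\,dB_s+B_k(1)-\frac12\int_0^1\|X(r)s+k\|^2dr\Big\},
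\]
where $\|\cdot\|$ is the norm of $L_0^2$.

\begin{lemma}\label{l:laq}
Let Assumptions \ref{a:dens} and \ref{a:iid} hold.

(a) $\mathbb EL(s,k)=1$, and $L$ is $L^1$-continuous in $(s,k)$. Under the measure with density $L(s,k)$, $X$ has the law of $J_c$ with $c=E[sv]$. For $g\perp v$, $B_g$ is a Brownian motion independent of $X$, plus the drift $\int_0^\cdot(X(r)E[gs]+E[gk])\,dr$.

(b) Under $(0,0,0)$, the likelihood ratios of any finite set of parameters $(b,c,k)$ converge jointly in law to $L(Ab+c\ell,k)$. In particular, these sequences of measures are contiguous to that of $(0,0,0)$.
\end{lemma}

\begin{proof}
(a) Write $s=cv+s^\perp$ with $s^\perp\perp v$. Then $L$ is the Ornstein--Uhlenbeck density of $X$ times a factor that, given $X$, is the Cameron--Martin density of the stated drift. Continuity in probability and Scheff\'e's lemma give continuity in $L^1$.

(b) Given the past, $(y_t,x_t-x_{t-1})$ has the density $p_{a,\epsilon}$ of $(e+ab(e),v+ac)$, where $(e,v)$ has density $p(1+\epsilon k)$, $a=x_{t-1}/T$ and $\epsilon=T^{-1/2}$. For small $a$, the operator
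\[
U_ag(e,v)=g(e+ab(e),v+ac)\sqrt{1+ab'(e)}
\]
is unitary on $L^2(\R^2)$, and $\sqrt{p_{a,\epsilon}}=U_a^{-1}\sqrt{p(1+\epsilon k)}$. As $a\to0$, $U_a$ and $U_a^{-1}$ converge strongly to the identity. The operators $(U_a-1)/a$ are uniformly bounded from the Sobolev space $H^1$ to $L^2$. On $C_c^\infty$, and hence on $H^1$, they converge to $b\,\partial_e+c\,\partial_v+b'/2$. At $\sqrt p$ this limit is $-s\sqrt p/2$, with $s=Ab+c\ell$. Since $U_a^{-1}-1=-U_a^{-1}(U_a-1)$, we obtain in $L^2$
\[
\sqrt{p_{a,\epsilon}}=\sqrt p\,\big[1+\tfrac12(as+\epsilon k)\big]+o(|a|+|\epsilon|).
\]

The rest is Le Cam's expansion. Work under $(0,0,0)$, and let $E_{t-1}$ condition on the past. Let $(1+\xi_t/2)^2$ be the $t$th factor of the likelihood ratio, with $\xi_t\ge-2$. Put
\[
g_t=T^{-1/2}\big(T^{-1/2}x_{t-1}s_t+k_t\big),\qquad Q_T=\sum_tE_{t-1}g_t^2 .
\]
Since $\max_t|x_t|=O_p(T^{1/2})$, the last expansion gives $\sum_tE_{t-1}(\xi_t-g_t)^2=o_p(1)$. Also $E_{t-1}\xi_t=-E_{t-1}\xi_t^2/4$. Lenglart's inequality and the law of large numbers on blocks then give
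\[
\sum_t\xi_t=\sum_tg_t-\tfrac14Q_T+o_p(1),\qquad \sum_t\xi_t^2=Q_T+o_p(1),\qquad \max_t|\xi_t|=o_p(1).
\]
So the log likelihood ratio is $\sum_tg_t-Q_T/2+o_p(1)$. Donsker's theorem and the convergence of martingale stochastic integrals (Kurtz and Protter, 1991, Theorem 2.2) give the limit. Contiguity follows because the limit has mean one.
\end{proof}

The next lemma linearizes the fitted indicators. Put $Z_t=(1,T^{-1/2}x_{t-1})'$ and $\Sigma_T=T^{-1}\sum_tZ_tZ_t'$.

\begin{lemma}\label{l:lin}
Let Assumptions \ref{a:dens}, \ref{a:mix} and \ref{a:vary} hold, and let $u$ be one of the levels in Assumption \ref{a:vary}.

(a) For $g\in\mathcal G$, uniformly for $a$ in bounded subsets of $\R^2$,
\[
T^{-1/2}\sum_tZ_tg(v_t)\Big[I\{y_t-z_{t-1}'\gamma(u)<T^{-1/2}Z_t'a\}-I\{e_t<q_u\}\Big]=f(q_u)\,\bar g\,\Sigma_Ta+o_p(1).
\]

(b) $\operatorname{diag}(T^{1/2},T)(\widehat\gamma(u)-\gamma(u))=[f(q_u)\Sigma_T]^{-1}T^{-1/2}\sum_tZ_t(u-I\{e_t<q_u\})+o_p(1)$, and this is $O_p(1)$.
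\end{lemma}

\begin{proof}
(a) By linearity we may take $g\ge0$. For real $w$, let
\[
D_t(w)=g(v_t)\big[I\{e_t<q_u+T^{-1/2}w\}-I\{e_t<q_u\}\big],
\]
which is nondecreasing in $w$. By the $L^1$-continuity of $p(e,\cdot)$, $T^{1/2}ED_t(w)\to wf(q_u)\bar g$. The lag-$i$ autocovariance of $D_t(w)$ is bounded by a constant times $\min(T^{-1/2},\alpha_i)$, where the mixing coefficients $\alpha_i$ are summable. So the sum of these autocovariances tends to zero. Split the sample into $L$ equal blocks. On each block,
\begin{equation}\label{block}
T^{-1/2}\sum_{t\in\text{block}}D_t(w)\to_p wf(q_u)\bar g/L ,
\end{equation}
and by monotonicity this holds uniformly for bounded $w$.

With probability approaching one, the summand in (a) is $Z_tD_t(w_t)$ with $w_t=Z_t'a/(1+\eta_{tu})$. Fix $\epsilon>0$. For large $L$ and $T$, with probability at least $1-\epsilon$, $Z_t$ and $w_t$ stay within $\epsilon$ of the values $Z^l$ and $w^l=(Z^l)'a$ taken at the start of block $l$, uniformly for bounded $a$. On that event,
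\[
|D_t(w_t)-D_t(w^l)|\le D_t(w^l+\epsilon)-D_t(w^l-\epsilon).
\]
Also $\max_t|Z_t|$ and $T^{-1/2}\sum_t|D_t(w_t)|$ are $O_p(1)$, with bounds free of $L$. By \eqref{block}, replacing $(Z_t,w_t)$ by $(Z^l,w^l)$ changes the sum by at most $\epsilon\,O_p(1)+o_p(1)$. After the replacement, \eqref{block} gives a Riemann sum for $f(q_u)\bar g\Sigma_Ta$. Let $\epsilon\to0$.

(b) Integrate (a), with $g=1$, along the segment from $0$ to $a$. The centered quantile regression criterion is then
\[
-a'T^{-1/2}\sum_tZ_t(u-I\{e_t<q_u\})+\tfrac12f(q_u)\,a'\Sigma_Ta+o_p(1),
\]
uniformly for bounded $a$. The linear coefficient is $O_p(1)$, as in \eqref{hansen}, and $\Sigma_T$ converges in law to an almost surely positive definite matrix. The criterion is convex, so its minimizer is within $o_p(1)$ of that of the quadratic (Pollard, 1991).
\end{proof}

\begin{lemma}\label{l:cons}
Under Assumptions \ref{a:dens}, \ref{a:mix} and \ref{a:vary}, the quantities $f_\tau$, $\bar g_j$, $d$, $\Omega$ and $\Lambda$ have consistent estimators that do not use $c$.
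\end{lemma}

\begin{proof}
By Lemma~\ref{l:lin}, uniformly in $t$, the residual at level $u$ is $\widehat e_{tu}=(e_t-q_u)(1+\eta_{tu})+O_p(T^{-1/2})$. Also $\Delta x_t:=x_t-x_{t-1}=v_t+O_p(T^{-1/2})$ uniformly. Take $h_T=T^{-1/5}$ and $g\ge0$ in $\mathcal G$. Then
\[
(2Th_T)^{-1}\sum_tg(\Delta x_t)I\{|\widehat e_{tu}|<h_T\}\to_pf(q_u)\bar g .
\]
Indeed, with probability approaching one the indicator lies between $I\{|e_t-q_u|<(1\mp\epsilon)h_T\}$. With $g(v_t)$ in place of $g(\Delta x_t)$, the two bounding averages have means tending to $(1\mp\epsilon)f(q_u)\bar g$ and variances $O(1/(Th_T^2))$. This gives $f_\tau$ and $\bar g_j$. A sample mean gives $d$.

Let $w_t$ collect $v_t$, the indicators $I\{e_t<q_u\}$ at the levels used, and their products with the $g_j(v_t)$. Let $\widehat w_t$ use $\Delta x_t$ and the fitted indicators. Then $T^{-1}\sum_t|\widehat w_t-w_t|^2=O_p(T^{-1/2})$, so each sample autocovariance changes by $O_p(T^{-1/4})$, uniformly in the lag. Next truncate the products $w_tw_{t+i}'$ at $T^{1/4}$. The remainder has mean $O(T^{-(a_1-2)/8})$, and the average of the truncated part has variance $O((i+1)T^{-1/2})$. The true autocovariances are absolutely summable by the mixing inequality. So the one-sided and two-sided sums of sample autocovariances up to lag $[\log T]$ are consistent. The matrices $\Omega$ and $\Lambda$ are continuous functions of the limits of these sums, $f_\tau$ and the $\bar g_j$. If necessary, project $\widehat\Omega$ on the positive semidefinite matrices.
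\end{proof}

\section{Tables}

\begin{table}[h]
\centering
\caption{Variance constants at the median with Gaussian innovations}\label{tab}
\medskip
\begin{tabular}{rccccc}
\hline
$\delta$ & $1-\delta^2$ & $V$ & $V^\circ$ & $\VFM$ & $\VFM/V$\\
\hline
$0$       & 1.000 & 1.571 & 1.571 & 1.571 & 1.00\\
$-0.50$   & 0.750 & 1.294 & 1.318 & 1.321 & 1.02\\
$-0.80$   & 0.360 & 0.821 & 0.876 & 0.931 & 1.13\\
$-0.95$   & 0.098 & 0.401 & 0.445 & 0.668 & 1.67\\
$-0.9738$ & 0.052 & 0.289 & 0.323 & 0.623 & 2.16\\
$-0.99$   & 0.020 & 0.178 & 0.200 & 0.591 & 3.32\\
$-0.999$  & 0.002 & 0.056 & 0.063 & 0.573 & 10.2\\
\hline
\end{tabular}

\medskip
\begin{minipage}{125mm}\footnotesize
Entries are computed from the formulas in Section 5. With $c$ known, the conditional asymptotic variance of a slope estimator is its constant divided by $S$. Column 2 is the constant for the corrected mean regression, $V$ is the bound, $V^\circ$ is the infimum over simple controls, and $\VFM$ belongs to the FM estimator.
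\end{minipage}
\end{table}

\end{appendices}
\end{document}
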